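# SHARP THRESHOLDS FOR THE SUFFICIENCY OF FIRST-ORDER CONDITIONS IN OPTIMAL CONTROL OF NON-SMOOTH, SEMILINEAR HEAT EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem with control cost $\nu$ for the Dirichlet heat equation with a monotone, non-smooth nonlinearity $f$. For positive desired states $y_d$, Betz gave conditions on the data under which strong stationarity implies local optimality. We show how far her smallness condition can be relaxed. Let $G$ be the solution operator of the linear heat equation. If $f$ is convex and $GG^*y_d\le\nu y_d$, then there is exactly one strongly stationary point, and it is globally optimal. On every bounded Lipschitz domain in two or three dimensions, this fails for short horizons once the right-hand side is multiplied by any constant larger than one. For constant $y_d$ on a ball of radius $R$ with horizon $T$, the condition holds if $\min\{T,R^2\}\le\sqrt\nu$, and this is sharp up to a constant factor. In fact, for every monotone, globally Lipschitz $f$ with $f(0)=0$ and a convex kink at a positive value, and for all small $\nu$, some positive constant desired state on the ball has at least two optimal controls.

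**Key words.** Optimal control of PDEs, non-smooth optimization, strong stationarity, non-uniqueness, boundary layer

**AMS subject classifications.** 49J20, 49K20, 35K58

## 1. Introduction

We ask for which data the first-order optimality system characterizes the solutions of

$$
\left.\begin{aligned}
\min_{u\in L^r(0,T;L^2(\Omega))}\quad &J(u)=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\nu2\|u\|_{L^2(Q)}^2\\
\text{s.t.}\quad&\dot y-\Delta y+f(y)=u\quad\text{in }Q=(0,T)\times\Omega,\\
&y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=0.
\end{aligned}\right\}\tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded Lipschitz domain, $\nu>0$, and $f$ is monotone with $f(0)=0$ but may have kinks, see Assumption 2.1. The model case is the ignition nonlinearity $f(y)=\max\{0,y-1\}$.

Local minimizers of (P) are strongly stationary [10]. In the converse direction, Betz [4] proved second-order sufficient conditions, which include a sign condition on the adjoint state near the kinks. In [4, Section 5] she verified this sign condition for $\nu=1$ and convex kinks, provided that

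$$
K_1T^{1/r}\sqrt{C_\Omega^2+2}\;C_\Omega\|y_d\|_{L^2(Q)}\le y_d\quad\text{a.e. in }Q.\tag{1.1}
$$

Here $C_\Omega$ is the Poincaré constant, and $K_1$ bounds the solution operator $G$ of the heat equation from $L^r(0,T;L^2(\Omega))$ to $C(\bar Q)$. Under further hypotheses on $f$, which the model case satisfies, every strongly stationary point is then locally optimal. For constant $y_d$, (1.1) is a smallness condition on the cylinder $Q$.

Several related results are known. Mignot [11] showed that the obstacle control problem is convex when the desired state lies behind the obstacle. Strongly stationary points of obstacle control problems that are not optimal were constructed in [6]. For semilinear elliptic equations, [1, 2] derive global optimality from a bound on the adjoint state when $f$ is differentiable, and [13] gives no-gap second-order conditions in the non-smooth case under a structural assumption on the state. Non-uniqueness of optimal controls was proved by Pighin [14] for elliptic equations on a ball, with a specially constructed, sign-changing desired state. Christof and Hafemeyer [5] obtained it for general non-affine control-to-state maps, with an unspecified desired state and desired control. These examples do not decide whether a condition like (1.1) is needed when $y_d$ is positive, let alone constant.

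We prove three results.

1. If $y_d>0$ and
$$GG^*y_d\le\nu y_d\quad\text{a.e. in }Q,\tag{1.2}$$
then the sign condition holds on all of $Q$. For convex $f$ there is exactly one strongly stationary point, and it is the global minimizer (Theorem 3.1). Condition (1.2) is weaker than (1.1).

2. The constant in (1.2) is optimal. Take the model nonlinearity, any $\Omega$ and $\nu$, and $T$ small. Among the positive desired states with $GG^*y_d\le(1+CT)\nu y_d$, one has a non-optimal strongly stationary point and another has two global minimizers (Theorem 4.2).

3. Let $\Omega$ be a ball of radius $R$. Positive constants satisfy (1.2) if $\min\{T,R^2\}\le\sqrt\nu$. Conversely, let $f$ have Lipschitz constant $L$ and a convex kink at a positive value. If $\min\{T,R^2,1/L\}\ge\Lambda\sqrt\nu$, where $\Lambda$ depends only on $n$, then some positive *constant* desired state has two optimal controls. If $f$ is also convex and vanishes on $(-\infty,0]$, some positive constant has a non-optimal strongly stationary point. For $n=3$, the non-uniqueness persists on all Lipschitz domains close to the ball (Theorem 5.5).

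The third result is the main one. We know of no earlier example of non-uniqueness for (P) with a convex nonlinearity and a constant desired state. It is caused by the kink, since the stationary point is unique for small $\nu$ when $f$ and $f'$ are Lipschitz (Remark 5.6).

The mechanism is as follows. For small $\nu$, the state oscillates in a layer along $\partial\Omega$. The interaction of this layer with the final time creates a saddle point in the variables $(t,|x|)$, at which the control is negative. A stationary point whose saddle lies exactly at the height of the kink is not a local minimizer. As the desired state increases, the optimal state therefore has to jump across this height. This resembles the instability of cross-shaped singularities in the unstable obstacle problem, found by Monneau and Weiss [12]; see also [3].

Section 2 fixes the setting and provides a criterion for non-optimality. Sections 3, 4 and 5 contain the three results in the above order. Two linear estimates are proved in Appendix A.

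**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(Q)$, $\|\cdot\|_\infty$ for the supremum norm, and $|E|$ for Lebesgue measure. Further, $z^\pm=\max\{\pm z,0\}$, and $B_R$ is the ball of radius $R$ about the origin. The constant $C$ may change from line to line.

## 2. Standing assumptions and basic tools

The following is assumed throughout. It covers the setting of [4, Section 5].

**Assumption 2.1.**

1. *We have $4/(4-n)<r<\infty$ and $y_d\in L^r(0,T;L^2(\Omega))$.*
2. *The function $f$ is non-decreasing and Lipschitz on bounded sets, $f(0)=0$, and the one-sided derivatives $f'_\pm$ exist everywhere.*

We call $\theta$ a *convex kink* if $f$ is convex near $\theta$ and $f'_+(\theta)>f'_-(\theta)$.

For $0\le c\in L^\infty(Q)$, let $G_cg$ solve $\dot w-\Delta w+cw=g$ with zero initial and boundary values. The $L^2$-adjoint $G_c^*$ solves the corresponding backward equation. We put $G=G_0$ and $\mathbb W=G(L^2(Q))$. By standard parabolic theory [8, Chapter III], $G$ and $G^*$ are compact on $L^2(Q)$, bounded from $L^2(Q)$ to $L^\infty(0,T;L^2(\Omega))$, and compact from $L^r(0,T;L^2(\Omega))$ to $C(\bar Q)$. The control-to-state map $S$ takes values in $C(\bar Q)$. The comparison principle gives, for $g\ge0$,

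$$
0\le G_cg\le Gg,\qquad 0\le G_c^*g\le G^*g,\qquad |S(u_1)-S(u_2)|\le G|u_1-u_2|.\tag{2.1}
$$

Moreover, $y=S(u)$ satisfies $y=G_cu$ with $c=f(y)/y\ge0$, where we set $c=0$ if $y=0$.

**Definition 2.2.** *A pair $(y,u)$ with $y=S(u)$ is called (strongly) stationary if there is a measurable $\chi$ between $f'_-(y)$ and $f'_+(y)$ such that*

$$
\nu(-\dot u-\Delta u+\chi u)=y_d-y,\qquad u(T)=0,\qquad u|_{\partial\Omega}=0,\tag{2.2a}
$$
$$
f'_-(y)u\le\chi u\le f'_+(y)u\quad\text{a.e. in }Q.\tag{2.2b}
$$

With $p=-\nu u$ and $\lambda=\chi p$, this is the system [4, (4.1)] for (P). The sign condition of [4] at convex kinks thus reads $u\ge0$. Stationary pairs are continuous on $\bar Q$.

The next lemma is essentially known [10]. We include the argument because we also need controls in $L^2(Q)$.

**Lemma 2.3.** *Let $f$ be globally Lipschitz. Then (P) has a global minimizer. Every global minimizer is stationary and minimizes $J$ over $L^2(Q)$. If $y_d^j\to y_d$ in $L^\infty(Q)$, then any associated optimal pairs have a subsequence that converges uniformly to an optimal pair for $y_d$.*

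*Proof.* The map $S$ extends to a bijection $L^2(Q)\to\mathbb W$, and the direct method yields a minimizer $u$ over $L^2(Q)$. Varying its state $y$ in a direction $\varphi\in\mathbb W$ gives

$$
(y-y_d,\varphi)+\nu(u,\dot\varphi-\Delta\varphi)\ge-\nu(u,f'(y;\varphi)).
$$

The left-hand side is therefore $L^2$-bounded in $\varphi$, so it equals $-\nu(\mu,\varphi)$ for some $\mu\in L^2(Q)$. By density, $(\mu,\varphi)\le(u,f'(y;\varphi))$ for all $\varphi\in L^2(Q)$. The choices $\varphi=\pm\mathbf 1_E$ show that $f'_-(y)u\le\mu\le f'_+(y)u$. Hence $\mu=\chi u$ and (2.2) holds. In particular $u\in L^\infty(0,T;L^2(\Omega))$, so both control spaces have the same minimizers.

For the last assertion, $J(u_j)\le J(0)$ bounds the pairs in $L^2(Q)$. The state equation and (2.2a) then bound them in $L^\infty(0,T;L^2(\Omega))$, and so make them relatively compact in $C(\bar Q)$. Optimality passes to the limit. □

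The following expansion is standard, cf. [4, Lemma 4.2] and [1].

**Lemma 2.4.** *If $(y,u)$ is stationary and $\tilde y=S(\tilde u)$, then*

$$
J(\tilde u)-J(u)=\tfrac12\|\tilde y-y\|^2+\tfrac\nu2\|\tilde u-u\|^2+\nu\int_Qu\,\big[f(\tilde y)-f(y)-\chi(\tilde y-y)\big].\tag{2.3}
$$

*Proof.* Expand the squares, test (2.2a) with $\tilde y-y$, and insert the two state equations. □

**Lemma 2.5.** *Let $\theta$ be a convex kink and $(y,u)$ a stationary pair. Suppose that $u<0$ on a compact set $Z\subset Q$ and that*

$$
\varepsilon^{-1}\big|Z\cap\{\theta<y<\theta+\varepsilon\}\big|\to\infty\quad\text{as }\varepsilon\searrow0.\tag{2.4}
$$

*Then $u$ is not a local minimizer, not even with respect to $\|\cdot\|_\infty$.*

*Proof.* Let $f$ be convex on $(\theta-\rho,\theta+\rho)$. Choose a smooth $\varphi$ with compact support in the open set $\{u<0,\ |y-\theta|<\rho/2\}$, such that $0\le\varphi\le2$ and $\varphi=2$ on $Z\cap\{|y-\theta|\le\rho/4\}$. For $\varepsilon<\rho/4$, the function $y_\varepsilon=y-\varepsilon\varphi$ is the state of a control $u_\varepsilon$ with $\|u_\varepsilon-u\|_\infty\le C\varepsilon$.

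The bracket in (2.3) equals $\int_{y_\varepsilon}^y(\chi-f'(z))\,dz$, which is non-negative by convexity. On the set in (2.4) we have $y_\varepsilon<\theta-\varepsilon$, so there it is at least $(f'_+(\theta)-f'_-(\theta))\varepsilon$. Since $\max_Zu<0$, it follows that $\varepsilon^{-2}(J(u_\varepsilon)-J(u))\to-\infty$. □

**Remark 2.6.** For $\beta,\ell>0$, replace $y$ by $\beta y(\ell^2t,x_0+\ell x)$, transform $y_d$ in the same way, and replace $u$ by $\beta\ell^2u(\ell^2t,x_0+\ell x)$. This turns (P) into an equivalent problem with data

$$
T/\ell^2,\qquad(\Omega-x_0)/\ell,\qquad\nu/\ell^4,\qquad\beta\ell^2f(\cdot/\beta).
$$

Stationarity and the operator $\nu^{-1}GG^*$ are preserved.

## 3. A sufficient condition on the desired state

We derive the sign of the control from the order properties (2.1).

**Theorem 3.1.** *Let $y_d>0$ a.e. and let (1.2) hold. Then every stationary pair satisfies $u\ge0$ and $0\le y\le y_d$. If $f$ is convex, there is exactly one stationary pair $(y,u)$, and*

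$$
J(\tilde u)\ge J(u)+\tfrac\nu2\|\tilde u-u\|^2\qquad\forall\,\tilde u\in L^r(0,T;L^2(\Omega)).\tag{3.1}
$$

*Proof.* Put $e=y_d-y$, $K=\nu^{-1}G_cG_\chi^*$ with $c=f(y)/y$, and $K_0=\nu^{-1}GG^*$. Then $u=\nu^{-1}G^*_\chi e$ and $y=Ke$, so $e+Ke=y_d$. By (2.1) and (1.2),

$$
e=(y_d-Ky_d)+K^2e\ge-K_0^2e^-.
$$

Thus $e^-\le K_0^2e^-$. Since $K_0$ is self-adjoint, we also have

$$
(K_0^2e^-,y_d)=(e^-,K_0^2y_d)\le(e^-,y_d).
$$

As $y_d>0$, this forces $e^-=K_0^2e^-$.

Suppose that $e^-\ne0$. The heat kernel of $\Omega$ is strictly positive, so $G^*e^->0$ on $(0,t_1)\times\Omega$ for some $t_1>0$. Hence $K_0e^-$ and $K_0^2e^-$ are positive a.e. in $Q$. Then $e<0$ a.e., which contradicts $e+Ke=y_d>0$. Therefore $e\ge0$, and consequently $u\ge0$ and $0\le y\le K_0y_d\le y_d$.

If $f$ is convex, the integrand in (2.3) is non-negative. This proves (3.1) and uniqueness. For existence, let $M=\|K_0y_d\|_\infty+1$ and continue $f|_{[-M,M]}$ by constants. The modified problem has a stationary pair by Lemma 2.3. By the first part it satisfies $0\le y<M$, so it is stationary for (P). □

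**Remark 3.2.** (i) The energy estimate gives $\|(G^*y_d)(t)\|_{L^2(\Omega)}\le C_\Omega\|y_d\|/\sqrt2$. Hence (1.1) implies $GG^*y_d\le y_d/2$.

(ii) If $\Omega\subset B_R$, comparison with functions of $t$ and with $(R^2-|x|^2)/(2n)$ gives

$$
GG^*1\le\min\{T^2/2,\ R^4/(4n^2)\}.
$$

So (1.2) holds for all positive constants if $\min\{T,R^2\}\le\sqrt\nu$. Only one of $T$ and $R$ needs to be small.

## 4. Optimality of the constant

In this section $f(y)=(y-1)^+$. We fix $\Omega$ and $\nu$, and all constants depend only on these. The horizon $k:=T$ is a small parameter. Put

$$
N=\nu k^{-2},\qquad\delta=k^3,\qquad\theta=\tfrac18-\delta.
$$

We apply Remark 2.6 with $x_0\in\Omega$, $\ell=\sqrt k$ and $\beta=\theta$. In the new variables the horizon is $1$, the control cost is $N$, the nonlinearity is $f(y)=k(y-\theta)^+$, and the domain contains a ball of radius $k^{-1/2}/C$ about the origin.

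We first construct a state that is almost constant, and slightly above the kink, on a cylinder. Let

$$
\alpha=\mathbf 1_{\{t<1/2\}},\qquad\hat u=G^*(\alpha+N^{-2}),\qquad\hat y=S(\hat u).
$$

Then $0\le\hat u\le\alpha+N^{-2}$ and

$$
(GG^*\alpha)(t)=\int_0^t\!\int_s^1\alpha(s')\,e^{(t+s'-2s)\Delta}1\,ds'\,ds\le\tfrac18 .
$$

Thus $0\le\hat y\le\frac18+N^{-2}$, so $0\le f(\hat y)\le Ck^4$, and

$$
\hat y=GG^*\alpha+O(k^4)\quad\text{uniformly in }Q.\tag{4.1}
$$

For $t\le2$ we have $0\le1-e^{t\Delta}1\le Ce^{-1/(Ck)}$ on $B_2$. Therefore

$$
\hat y-\theta=\delta+O(k^4)\ge\delta/2\quad\text{on }(\tfrac12,1)\times B_2.
$$

On this cylinder, $(-\partial_t-\Delta)\hat u=N^{-2}$, $|\hat u|\le N^{-2}$, and $(\partial_t-\Delta+k)(\hat y-\theta)=\hat u$. Interior estimates for these constant-coefficient equations give

$$
\|\hat y-\theta\|_{C^4(V)}\le C\delta,\qquad V:=[\tfrac58,\tfrac78]\times\bar B_1.
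$$

Next we insert a shallow valley. Fix $\zeta\in C_c^\infty(\operatorname{int}V)$ with $0\le\zeta\le1$ and $\zeta=1$ on $Z=[\frac{11}{16},\frac{13}{16}]\times\bar B_{1/2}$. With $\chi=k\mathbf 1_{\{\hat y>\theta\}}$ and $\sigma\in[0,1]$, define

$$
\begin{aligned}
y^\sigma&=(1-\zeta)\hat y+\zeta\big(\theta+\delta(\sigma+x_1^2)\big),\\
u^\sigma&=(\partial_t-\Delta)y^\sigma+f(y^\sigma),\\
y_d^\sigma&=y^\sigma+N(-\partial_t-\Delta+\chi)u^\sigma.
\end{aligned}
$$

On $V$ we have

$$
y^\sigma\ge\theta+\sigma\delta/2,\qquad u^\sigma=(\partial_t-\Delta+k)(y^\sigma-\theta),\qquad\|u^\sigma\|_{C^2(V)}\le C\delta.\tag{4.2}
$$

In particular, $u^\sigma-\hat u\in C_c^\infty(\operatorname{int}V)$, and all three functions are affine in $\sigma$.

**Lemma 4.1.** *For small $k$ and all $\sigma\in[0,1]$, the pair $(y^\sigma,u^\sigma)$ is stationary for $y_d^\sigma$. The function $y_d^\sigma$ is bounded, has a positive lower bound, and satisfies $GG^*y_d^\sigma\le(1+Ck)Ny_d^\sigma$.*

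*Proof.* Equation (2.2a) holds by definition. Condition (2.2b) holds outside $V$ because $\hat u\ge0$, and in $V$ because $y^\sigma>\theta$ a.e. there.

In $V$, (4.2) gives $y_d^\sigma=\frac18+O(k)$. Outside $V$,

$$
y_d^\sigma=\hat y+N\alpha+N^{-1}+N\chi\hat u,\qquad0\le N\chi\hat u\le k(N\alpha+N^{-1}).
$$

Hence $y_d^\sigma\le(1+k)N\alpha+\frac14$ in all of $Q$. Since $GG^*1\le\frac12$, we obtain

$$
N^{-1}GG^*y_d^\sigma\le(1+k)GG^*\alpha+\frac1{8N}.
$$

Outside $V$, (4.1) gives $y_d^\sigma\ge GG^*\alpha+1/(2N)$, so the right-hand side is at most $(1+k)y_d^\sigma$. In $V$ it is at most $\frac18+Ck\le(1+Ck)y_d^\sigma$. □

We state the conclusion in the original variables.

**Theorem 4.2.** *Let $f(y)=(y-1)^+$. For every $\Omega$ and $\nu$ there are $C,T_0>0$ with the following property. If $T\le T_0$, there exist a segment $(y_d^\sigma)_{\sigma\in[0,1]}$ of positive, bounded desired states with*

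$$
GG^*y_d^\sigma\le(1+CT)\,\nu y_d^\sigma\quad\text{a.e. in }Q,
$$

*and a number $\sigma_*\in(0,1]$, such that (P) has*

1. *a stationary point that is not a local minimizer, if $\sigma=0$;*
2. *a strict local minimizer that is not global, if $0<\sigma<\sigma_*$;*
3. *at least two global minimizers, if $\sigma=\sigma_*$.*

*Proof.* We keep the rescaled variables and write $J_\sigma$ for the objective. On $Z$ we have $y^0=\theta+\delta x_1^2$ and $u^0=\delta(kx_1^2-2)<0$. The measure in (2.4) is of order $\sqrt\varepsilon$, so Lemma 2.5 proves the first assertion.

Now let $y=S(u)$ be arbitrary and apply (2.3) at $(y^\sigma,u^\sigma)$. The integrand is non-negative outside $V$, and in $V$ the bracket equals $k(\theta-y)^+$. Thus

$$
J_\sigma(u)-J_\sigma(u^\sigma)\ge\frac N2\|u-u^\sigma\|^2-CNk\delta\int_V(\theta-y)^+.\tag{4.3}
$$

For $\sigma>0$, the integral vanishes when $u$ is close to $u^\sigma$, so $u^\sigma$ is a strict local minimizer. For $\sigma=1$, we have on $V$

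$$
(\theta-y)^+\le\big(|y-y^1|-\delta/2\big)^+\le\frac{|y-y^1|^2}{2\delta}.
$$

Moreover $\|y-y^1\|\le\|u-u^1\|$ by (2.1). Hence $u^1$ is globally optimal for small $k$.

The set of $\sigma$ for which $u^\sigma$ is globally optimal is closed, contains $1$, and does not contain $0$. Let $\sigma_*>0$ be its minimum. The second assertion follows.

For $\sigma<\sigma_*$, every optimal state satisfies $\min_Vy<\theta$, by (4.3). Letting $\sigma\nearrow\sigma_*$ in Lemma 2.3, we find an optimal state for $\sigma_*$ with $\min_Vy\le\theta$. By (4.2), it differs from $y^{\sigma_*}$. □

## 5. Constant desired states

For constant $y_d$ the state cannot be designed, and we have to find an unstable configuration that the problem produces itself. By Remark 2.6 we may take $\nu=1$ until Theorem 5.5. Let $\Omega=B_R$. We write radial functions in the variables

$$
\tau=T-t,\qquad s=R-|x|.
$$

For large $T$ and $R$, small $f$, and $y_d=1$, the limit of the optimality system is

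$$
\begin{gathered}
-Y_\tau-Y_{ss}=U,\qquad U_\tau-U_{ss}+Y=1\quad\text{in }(0,\infty)^2,\\
Y=U=0\ \text{ at }s=0,\qquad U=0\ \text{ at }\tau=0.
\end{gathered}\tag{5.1}
$$

With $\omega=\sqrt{1+\xi^4}$, a solution is

$$
Y=Y_\infty-W,\qquad U=-Y_\infty''+W_\tau+W_{ss},
$$

where

$$
Y_\infty(s)=1-e^{-s/\sqrt2}\cos\frac s{\sqrt2},\qquad
W(\tau,s)=\frac2\pi\int_0^\infty\frac{\xi\sin(\xi s)}{\omega^2(\omega+\xi^2)}\,e^{-\omega\tau}\,d\xi.
$$

Indeed, the differential equations follow from $Y_\infty''''+Y_\infty=1$ and $\omega^2-\xi^4=1$. The condition at $\tau=0$ follows from

$$
\frac2\pi\int_0^\infty\frac{\xi\sin(\xi s)}{1+\xi^4}\,d\xi=e^{-s/\sqrt2}\sin\frac s{\sqrt2}=-Y_\infty''(s).
$$

The functions $W,W_s,W_{ss},W_\tau$ are bounded by $Ce^{-\tau}$. By Plancherel's theorem, $Y$ and $U$ are bounded in the parabolic Sobolev space $W^{2,1}_2$, uniformly on unit squares.

For a rectangle $D=[\tau_-,\tau_+]\times[s_-,s_+]$ and $y\in C(D)$, we define

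$$
b_y(\tau)=\min_{s_-\le s\le s_+}y(\tau,s),\qquad H(y)=\max_{\tau_-\le\tau\le\tau_+}b_y(\tau).
$$

We say that $(y,u)$ has a *pass* in $D$ if $y,y_s,y_{ss},u$ are continuous on $D$ and

$$
|y-1|<\tfrac14,\quad u<0,\quad y_{ss}>0\quad\text{on }D,\tag{5.2a}
$$
$$
y_s(\tau,s_-)<0<y_s(\tau,s_+)\quad\text{for }\tau\in[\tau_-,\tau_+],\tag{5.2b}
$$
$$
b_y(\tau_-)<H(y),\qquad b_y(\tau_+)<H(y).\tag{5.2c}
$$

These conditions persist under small uniform perturbations of $y,y_s,y_{ss},u$.

**Lemma 5.1.** *The pair $(Y,U)$ has a pass in some rectangle $D\subset(0,\infty)^2$.*

*Proof.* Substitute $\xi=\eta\tau^{-1/4}$, so that $\tau(\omega-1)=\eta^4/(1+\omega)$. Dominated convergence gives

$$
\tau^{1/2}e^\tau W(\tau,z\tau^{1/4})\to\Phi(z):=\frac2\pi\int_0^\infty\eta\sin(\eta z)\,e^{-\eta^4/2}\,d\eta\tag{5.3}
$$

as $\tau\to\infty$, uniformly in $z\ge0$.

The function $\Phi$ changes sign infinitely often on $(0,\infty)$. This oscillation of the biharmonic heat kernel is classical, cf. [7], and here is a short proof. The function $\Phi$ is a non-zero, analytic Schwartz function with sine transform $\eta e^{-\eta^4/2}$. Comparing Taylor coefficients gives $\int_0^\infty z^{4m+3}\Phi\,dz=0$ for all integers $m\ge0$. If there were only finitely many sign changes $z_i$, then $z^3\prod_i(z^4-z_i^4)\,\Phi(z)$ would have one sign and integral zero, which is impossible.

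We can thus fix $z_1>z_2>z_3>0$ with $\Phi(z_1)>0$, $\Phi(z_2)<0$ and $\Phi(z_3)>0$. For a large integer $j$, put

$$
s_*=\sqrt2\Big(2\pi j-\frac\pi4\Big),\qquad s_\pm=s_*\pm\frac{\sqrt2\,\pi}8,\qquad\tau_i=\Big(\frac{s_*}{z_i}\Big)^4,
$$

and let $D=[\tau_1,\tau_3]\times[s_-,s_+]$. We have $Y_\infty'(s)=e^{-s/\sqrt2}\sin(s/\sqrt2+\pi/4)$. Hence $\pm Y_\infty'(s_\pm)$ and $\min_{[s_-,s_+]}Y_\infty''$ are at least $e^{-2\pi j}/C$. On $D$, the functions $W,W_s,W_{ss},W_\tau$ are bounded by $Ce^{-j^4/C}$. This proves (5.2a) and (5.2b) for large $j$.

As $j\to\infty$, we have $s\tau_i^{-1/4}\to z_i$ uniformly for $s\in[s_-,s_+]$. By (5.3), $W(\tau_i,\cdot)$ has the sign of $\Phi(z_i)$ on this interval. Therefore

$$
\max\{b_Y(\tau_1),b_Y(\tau_3)\}<\min_{[s_-,s_+]}Y_\infty<b_Y(\tau_2),
$$

which gives (5.2c). □

From now on $D$ is fixed. If $(y,u)$ is stationary for $y_d\equiv a>0$, then $(w,v)=(y/a,u/a)$ solves

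$$
\dot w-\Delta w+cw=v,\qquad-\dot v-\Delta v+\chi v=1-w,\qquad w(0)=v(T)=0,\tag{5.4}
$$

with $c=f(y)/y$ and zero boundary values. Let $C_0$ be the constant of Lemma A.1. For arbitrary coefficients with $0\le c,\chi\le1/(2C_0)$, that lemma and the contraction principle show that (5.4) has a unique solution, and

$$
\|w\|_\infty+\|v\|_\infty\le2C_0.\tag{5.5}
$$

This holds on every bounded Lipschitz domain.

**Proposition 5.2.** *There is $\Lambda=\Lambda(n)\ge2C_0$ such that the following holds if $\min\{T,R^2\}\ge\Lambda$.*

1. *For radial coefficients with $0\le c,\chi\le1/\Lambda$, the solution of (5.4) satisfies $|w-1|<1/4$ on $D$.*
2. *If $f$ has Lipschitz constant at most $1/\Lambda$ and $(y,u)$ is a radial stationary pair for $y_d\equiv a>0$, then $(y/a,u/a)$ has a pass in $D$.*

*Proof.* We require $\Lambda>\max\{\tau_+,s_+^2\}$, so that $D$ represents a compact subset of $Q$. Suppose that there are counterexamples $(w_j,v_j)$ for a sequence $\Lambda_j\to\infty$. They are radial by uniqueness, and uniformly bounded by (5.5).

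On radial functions, $\Delta=\partial_s^2-\frac{n-1}{R_j-s}\partial_s$. Fix a large $p$. The local $L^p$ estimates [8, Chapter IV] bound $w_j$ and $v_j$ in $W^{2,1}_p$ on each unit square of $[0,\infty)^2$, for large $j$, by a constant independent of the square. Here $\tau=0$ is the final time for $w_j$ and carries zero initial data for $v_j$. A subsequence therefore converges locally uniformly to a solution of (5.1) with the same bounds.

The difference between this limit and $(Y,U)$ solves the homogeneous system. The weighted estimate (A.2) applies to it on the quarter plane, because the exponential weight removes all terms at infinity. So the limit is $(Y,U)$, and the first assertion holds for large $j$.

In the second case, $c_jw_j=f_j(a_jw_j)/a_j$ is a uniformly Lipschitz function of $w_j$. Hence $v_j-c_jw_j$ is bounded in a Hölder space near $D$. By the interior Schauder estimates, $\partial_sw_j$ and $\partial_s^2w_j$ also converge uniformly on $D$. Lemma 5.1 then yields a pass for large $j$. In both cases we have a contradiction. □

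The next lemma is the central step.

**Lemma 5.3.** *In the situation of Proposition 5.2.2, suppose that $\theta:=H(y)$ is a convex kink of $f$. Then $u$ is not a local minimizer, not even with respect to $\|\cdot\|_\infty$.*

*Proof.* We verify (2.4) for the compact set $Z\subset Q$ represented by $D$. Let $0<m\le y_{ss}\le M$ on $D$. By (5.2b), $y(\tau,\cdot)$ has a unique minimizer $s(\tau)\in(s_-,s_+)$. Put $d=\theta-b_y\ge0$. By (5.2c), $d(\tau_0)=0$ for some $\tau_0\in(\tau_-,\tau_+)$. With $s_0=s(\tau_0)$, we have $y(\tau_0,s_0)=\theta$ and $y_s(\tau_0,s_0)=0$.

(i) *The valley is flat at $\tau_0$.* Let $\psi(h)=h\log(1/h)$ for small $h>0$. By Lemma A.2, both $y$ and $u$ have modulus of continuity $C\psi$ in time near $Z$. Since $f$ is Lipschitz, the difference $y_h=y(\tau+h,\cdot)-y(\tau,\cdot)$ satisfies

$$
|y_h|+|(\partial_t-\Delta)y_h|\le C\psi(h)
$$

on a fixed neighborhood of $Z$. Applying Lemma A.2 to $y_h$ gives

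$$
|y_s(\tau_0\pm h,s_0)|\le C\psi(h),\qquad|y(\tau_0+h,s_0)+y(\tau_0-h,s_0)-2\theta|\le C\psi(h)^2.
$$

Uniform convexity in $s$ implies $b_y(\tau)\ge y(\tau,s_0)-y_s(\tau,s_0)^2/(2m)$. Adding these inequalities for $\tau=\tau_0\pm h$, we find

$$
d(\tau_0+h)+d(\tau_0-h)\le C\psi(h)^2.\tag{5.6}
$$

(ii) *The set just above the kink is large.* Since $y(\tau_0,s_+)>\theta$, there is $h_0>0$ such that $y(\tau,s_+)>\theta+\varepsilon$ for $|\tau-\tau_0|\le h_0$ and all small $\varepsilon$. For these $\tau$, the function $y(\tau,\cdot)$ increases on $[s(\tau),s_+]$ from $\theta-d(\tau)$ to a value above $\theta+\varepsilon$. Integrating $(y_s^2)_s\le2My_s$ gives $y_s^2\le2M(y-\theta+d(\tau))$ there. The interval on which $\theta<y<\theta+\varepsilon$ thus has length at least $\varepsilon/\sqrt{2M(d(\tau)+\varepsilon)}$.

We integrate in $\tau$ and use (5.6) together with $d\ge0$. By monotone convergence,

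$$
\frac{|Z\cap\{\theta<y<\theta+\varepsilon\}|}{\varepsilon}\ge\frac1C\int_0^{h_0}\frac{dh}{\sqrt{\psi(h)^2+\varepsilon}}\ \longrightarrow\ \frac1C\int_0^{h_0}\frac{dh}{h\log(1/h)}=\infty.
$$

Since $u<0$ on $Z$, Lemma 2.5 applies. □

To perturb the domain, we need to know that all optimal states on the ball are radial. The splitting of the Laplacian used below is familiar from the Rellich inequality, cf. [9].

**Lemma 5.4.** *Let $n=3$, $\Omega=B_R$, $f$ globally Lipschitz, and $y_d$ constant. Then every optimal state is radial.*

*Proof.* Write $\varrho=|x|$ and $\Delta=\Delta_{\rm rad}+\Delta_{\rm ang}$, where $\Delta_{\rm rad}v=\varrho^{-1}(\varrho v)_{\varrho\varrho}$ and $\Delta_{\rm ang}=\varrho^{-2}\Delta_{\mathbb S^2}$. Let $v$ be smooth on $\bar B_R$ and zero on the boundary. Then $h=\varrho\nabla_{\mathbb S^2}v$ vanishes at $\varrho=R$, and $h=O(\varrho^2)$, $h_\varrho=O(\varrho)$ at the origin. With double integrals taken over $(0,R)\times\mathbb S^2$, integration by parts gives

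$$
\int_{B_R}\Delta_{\rm rad}v\,\Delta_{\rm ang}v=\iint\Big(\frac{|h_\varrho|^2}{\varrho^2}-\frac{3|h|^2}{\varrho^4}\Big)\ge-\frac34\iint\frac{|h|^2}{\varrho^4}\ge-\frac38\int_{B_R}|\Delta_{\rm ang}v|^2.
$$

We used Hardy's inequality $\int\varrho^{-2}|h_\varrho|^2\ge\frac94\int\varrho^{-4}|h|^2$, and the fact that the first positive eigenvalue of $-\Delta_{\mathbb S^2}$ is $2$.

Now let $y\in\mathbb W$ be smooth. Then $(\dot y,-\Delta_{\rm ang}y)\ge0$ because $y(0)=0$, and $(f(y),-\Delta_{\rm ang}y)\ge0$ because $f$ is monotone. Expanding the square, we obtain

$$
\|\dot y-\Delta y+f(y)\|^2\ge\|\dot y-\Delta_{\rm rad}y+f(y)\|^2+\tfrac14\|\Delta_{\rm ang}y\|^2.
$$

For $\vartheta\in\mathbb S^2$, the radial function $y^\vartheta(t,x)=y(t,|x|\vartheta)$ is Lipschitz with second derivatives of order $1/|x|$, so it belongs to $\mathbb W$. Regarding $J$ as a function of the state, we conclude that

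$$
J(y)\ge\frac1{4\pi}\int_{\mathbb S^2}J(y^\vartheta)\,d\vartheta+\tfrac18\|\Delta_{\rm ang}y\|^2\ge\min_{\mathbb W}J+\tfrac18\|\Delta_{\rm ang}y\|^2.
$$

The outer inequality extends to all $y\in\mathbb W$ by density and lower semicontinuity. By Lemma 2.3, optimal states minimize $J$ over $\mathbb W$, and so they satisfy $\Delta_{\rm ang}y=0$. □

We can now prove the main result, for arbitrary $\nu$.

**Theorem 5.5.** *There is a constant $\Lambda=\Lambda(n)$ with the following property. Let $\Omega=B_R$, let $f$ be globally Lipschitz with constant $L$ and have a convex kink at $\theta>0$, and let*

$$
\min\{T,\ R^2,\ 1/L\}\ge\Lambda\sqrt\nu.
$$

1. *There is $a\in[\theta/2,2\theta]$ such that (P) with $y_d\equiv a$ has at least two global minimizers.*
2. *If $f$ is convex and vanishes on $(-\infty,0]$, there is $a\in[\theta/2,2\theta]$ such that (P) with $y_d\equiv a$ has a stationary point that is not a local minimizer, not even with respect to $\|\cdot\|_\infty$.*
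3. *If $n=3$, there is $\delta>0$, depending on the data, such that the first assertion holds on every Lipschitz domain $\Omega'$ with $B_{R-\delta}\subset\Omega'\subset B_{R+\delta}$.*

*Proof.* By Remark 2.6 with $\ell=\nu^{1/4}$ and $\beta=1$, we may assume $\nu=1$. Take $\Lambda$ from Proposition 5.2 and put $I=[\theta/2,2\theta]$. By that proposition and Lemma 5.3, every radial optimal state $y$ for $a\in I$ satisfies

$$
H(y)\ne\theta,\qquad H(y)<\theta\ \text{ if }a=\theta/2,\qquad H(y)>\theta\ \text{ if }a=2\theta.\tag{5.7}
$$

(I) Suppose that the optimal state $y_a$ is unique for every $a\in I$. As in [14], rotation invariance then forces $y_a$ to be radial. By Lemma 2.3, the map $a\mapsto H(y_a)$ is continuous. This contradicts (5.7) and proves the first assertion.

(II) We construct a radial stationary pair with $H(y)=\theta$, treating $a$ as an unknown. A similar normalized fixed-point argument is used in [3].

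Let $f_j$ be the convolution of $f$ with a mollifier supported in $[0,1/j]$. Then $f_j$ is smooth and convex, $f_j(0)=0$, $0\le f_j'\le L$, and $f_j\to f$ uniformly. For radial $z\in C(\bar Q)$, let $(w,v)$ solve (5.4) with

$$
c=\int_0^1f_j'(\gamma z)\,d\gamma,\qquad\chi=f_j'(z),
$$

and put $\Psi(z)=\theta w/H(w)$. By Proposition 5.2.1, we have $3/4<H(w)<5/4$. The map $\Psi$ is continuous by Lemma A.1. Its range is relatively compact by (5.5) and the compactness of $G$. Schauder's theorem therefore yields a fixed point $y_j$. With $a_j=\theta/H(w)\in I$ and $u_j=a_jv$, the pair $(y_j,u_j)$ is stationary for $f_j$ and $y_d\equiv a_j$, and $H(y_j)=\theta$.

By (5.5), along a subsequence we have $a_j\to a$, $(y_j,u_j)\to(y,u)$ uniformly, and $f_j'(y_j)\rightharpoonup^*\chi$ in $L^\infty(Q)$. The state equation, (2.2a) and the identity $H(y)=\theta$ hold in the limit. So does the subgradient inequality, whence $f'_-(y)\le\chi\le f'_+(y)$ a.e.

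It remains to check (2.2b) on the sets $\{y=z\}$, where $z$ is one of the countably many kinks. On such a set, $\dot y$ and $\Delta y$ vanish a.e., so $u=f(z)\ge0$ a.e., and (2.2b) follows. Thus $(y,u)$ is stationary, and Lemma 5.3 proves the second assertion.

(III) Let $n=3$. For non-radial functions we evaluate $H$ along the ray $x=(R-s)e_1$. By Lemma 5.4, all optimal states on $B_R$ satisfy (5.7). We claim that the same is true on $\Omega'$ if $\delta$ is small.

By (5.5), the optimal controls for $a\in I$ are bounded by $M=4C_0\theta$ on every domain. Consider any $u$ on $(0,T)\times\mathbb R^3$ with $|u|\le M$, and extend its states on $\Omega'$ and on $B_R$ by zero. Both are bounded in modulus by $M((R+\delta)^2-|x|^2)^+/6$, which is at most $C\delta$ outside $B_{R-\delta}$. By the maximum principle in $B_{R-\delta}$, the two states differ by at most $C\delta$ everywhere. Hence the two objective values also differ by at most $C\delta$.

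Now let $\delta_j\to0$ and $a_j\to a$, and let $u_j$ be optimal on corresponding domains $\Omega_j'$. After extension by zero, $(u_j)$ is a bounded minimizing sequence for the problem on $B_R$ with $y_d\equiv a$. A subsequence of the states therefore converges uniformly to an optimal state on $B_R$. Since the inequalities in (5.7) are strict, the claim follows.

Fix such an $\Omega'$. Let $I_\pm$ be the set of $a\in I$ that have an optimal state with $\pm(H(y)-\theta)\ge0$. These sets cover $I$, are closed by Lemma 2.3, and are non-empty by (5.7). So they have a common point. As $H(y)\neq\theta$ for every optimal state, this point has two different optimal states. □

**Remark 5.6.** The kink is essential. Let $f$ and $f'$ be globally Lipschitz with constants $L$ and $L'$, and let $y_d$ be bounded. If $\sqrt\nu\,(L+L'\|y_d\|_\infty)$ is smaller than a constant depending only on $n$, then the stationary pair is unique for all $\Omega$ and $T$.

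To see this, scale to $\nu=1$. As in (5.5), stationary controls are bounded by $2C_0\|y_d\|_\infty$. The difference $(w,v)$ of two stationary pairs solves (A.1) with

$$
|g_1|\le L|w|,\qquad|g_2|\le L|v|+2C_0L'\|y_d\|_\infty|w|,
$$

and so it vanishes by Lemma A.1.

We finish by returning to [4]. For a ball, consider the statement that all stationary points are locally optimal, for every convex $f$ and every positive constant $y_d$. By Theorem 3.1 it is true if $\min\{T,R^2\}\le\sqrt\nu$. By Theorem 5.5, applied to $f(y)=(y-1)^+/(\Lambda\sqrt\nu)$, it is false if $\min\{T,R^2\}\ge\Lambda\sqrt\nu$. For this $f$, the Hessian conditions [4, (4.22), (4.44)] hold at every stationary point, because $f''=0$ away from the kink. Thus the sign condition cannot be removed from [4, Theorems 4.13 and 4.16], even for a constant desired state. Our proof gives no explicit value of $\Lambda$, and it does not extend Theorem 5.5 to arbitrary domains.

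## Appendix A

**Lemma A.1.** *For $g_1,g_2\in L^\infty(Q)$, the system*

$$
\dot w-\Delta w-v=g_1,\qquad-\dot v-\Delta v+w=g_2,\qquad w(0)=v(T)=0,\tag{A.1}
$$

*with zero boundary values has a unique solution. It satisfies*

$$
\|w\|_\infty+\|v\|_\infty\le C_0(\|g_1\|_\infty+\|g_2\|_\infty),
$$

*where $C_0$ depends only on $n$, and not on $\Omega$ or $T$.*

*Proof.* The system reduces to $(\mathrm{Id}+GG^*)w=Gg_1+GG^*g_2$, which is uniquely solvable in $L^2(Q)$. The mapping properties of $G$ and $G^*$ give $w,v\in C(\bar Q)$.

For $P\in\mathbb R^{1+n}$ and $\mu>0$, let $\phi(t,x)=e^{-\mu|(t,x)-P|}$. Test the first equation with $\phi(w-v)$, the second with $\phi(w+v)$, and add. The time derivatives combine to $\phi\,\partial_t(\frac12w^2-wv-\frac12v^2)$, whose boundary terms at $t=0$ and $t=T$ are non-negative. Since $|\partial_t\phi|,|\nabla\phi|\le\mu\phi$, all terms with derivatives of $\phi$ can be absorbed if $\mu$ is a small absolute constant. We obtain

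$$
\int_Q\phi\,\big(w^2+v^2+|\nabla w|^2+|\nabla v|^2\big)\le C\int_Q\phi\,(g_1^2+g_2^2).\tag{A.2}
$$

Put $A=\|g_1\|_\infty+\|g_2\|_\infty$ and $z=|w|+|v|$, extended by zero. By (A.2), the $L^2$ norm of $z$ on every unit ball of $\mathbb R^{1+n}$ is at most $CA$.

Now add $w$ and $v$, respectively, to both sides of the two equations, and compare with the whole-space heat kernel $\Gamma$. This gives

$$
z\le\mathcal K*z+A,\qquad\mathcal K(t,x)=e^{-|t|}\Gamma(|t|,x)\in L^1(\mathbb R^{1+n}).
$$

Split $\mathcal K$ into a part of $L^1$ norm at most $1/2$ and a bounded part with compact support. Then $\|z\|_\infty\le\frac12\|z\|_\infty+CA$. □

**Lemma A.2.** *Let $Z\subset O\subset Q$, with $Z$ compact and $O$ open. Suppose that $w$ is continuous and $|w|+|(\pm\partial_t-\Delta)w|\le A$ in $O$, for one of the two signs. Then, on $Z$ and for small $|h|$,*

$$
|\nabla w|\le CA,\qquad|w(t+h,x)-w(t,x)|\le CA\,|h|\log(1/|h|),
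$$

*where $C$ depends only on $Z$ and $O$.*

*Proof.* After reversing time if necessary, write $w=\Gamma*(\mathbf 1_O(\partial_t-\Delta)w)+w_0$. The function $w_0$ is caloric in $O$ and bounded by $CA$, so its derivatives are bounded by $CA$ near $Z$. For the convolution, integrate the bounds

$$
\|\nabla\Gamma(t)\|_{L^1}\le Ct^{-1/2},\qquad\|\Gamma(t+|h|)-\Gamma(t)\|_{L^1}\le C\min\{1,|h|/t\}
$$

over a bounded time interval. □
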